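# Oracle-Free Pessimism: Offline Policy Optimization in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study offline policy optimization (OPO) with no model of the losses. Existing pessimistic methods hand a non-convex problem to an optimization oracle. We remove the oracle for two standard classes: Gaussian policies that shift the logging mean linearly, and softmax-linear policies with bounded logit shifts. With $d$ parameters, one convex program yields a policy within $\epsilon$ of every comparator of coverage at most $C$, using $d^{O(\log(C/\epsilon))}$ samples and time. Contexts and losses are arbitrary. The result extends to reinforcement learning with arbitrary dynamics, and the sample size does not depend on the horizon. A statistical query lower bound matches the exponent up to a constant factor, already for contextual bandits.

## 1 INTRODUCTION

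In Offline Policy Optimization (OPO), a learner must find a good policy from interactions logged under a different one. The logs say little about policies far from the logging policy. The usual remedy is *pessimism*: minimize an upper confidence bound on the risk, and so compete with whichever policies the data cover. Wang, Krishnamurthy and Slivkins (2024) showed that in contextual bandits this takes one call to a cost-sensitive classification (CSC) oracle.

The oracle itself must still be implemented. For softmax-linear policies, which they use in experiments, and for Gaussian policies, the usual choice with continuous actions, its problem is non-convex. In practice it is replaced by a heuristic such as policy gradient, and the guarantee is lost. We ask what pessimistic OPO costs *when all computation is counted*.

We find that coverage, which pessimism needs for statistical reasons, also makes optimization tractable. Our results are as follows.

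- **An algorithm with no oracle** (Theorem 5, Corollary 6). One hinge-loss minimization competes, up to error $\epsilon$, with all linear-Gaussian policies of coverage at most $C$. It takes $d^{O(\log(C/\epsilon))}$ samples and time, which is polynomial for fixed $C$ and $\epsilon$. It needs no realizability, no bound on features or parameters, and no condition on the contexts beyond coverage. The same holds for softmax-linear policies with bounded per-step logit shifts.
- **Any horizon.** The guarantee holds in episodic reinforcement learning (RL) with unknown, non-Markov dynamics and one loss observed at the end. For a given coverage, the horizon affects neither the exponent nor the sample size.
- **A matching lower bound** (Theorem 7). A statistical query algorithm needs either more than $\exp(d^{1/4})$ queries or the accuracy of $d^{\Omega(\log(C/\epsilon))}$ samples. On the same instances, exhaustive search needs $O(Cd/\epsilon^2)$ samples.
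- **A limit on generalization** (Theorem 8). If the policies are much narrower than the logging policy, the exponent becomes polynomial in $C$.

Proofs are deferred to the appendix.

### 1.1 Related work

Importance-weighted pessimism goes back to Bottou et al. (2013) and Swaminathan and Joachims (2015); Metelli et al. (2018) give an episodic version. Following Wang et al. (2024), sharper bounds were proved by Gabbianelli et al. (2024), Sakhi et al. (2024) and Ryu et al. (2025). These excess-risk bounds concern a global optimum over the policy class. Convex surrogates (London and Sandler, 2019) can be optimized, but need not select a near-best policy.

Guarantees for policy gradient and related offline methods rely on structure in the environment. Examples are linear dynamics (Fazel et al., 2018), small value-approximation error (Agarwal et al., 2021), linear action values (Zheng, 2026) and a critic oracle (Li et al., 2026). To our knowledge, no earlier algorithm competes with all covered policies in our classes, in an arbitrary environment, in time subexponential in $d$.

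**Techniques.** Improper learning by polynomial lifting is due to Kalai et al. (2008) and Shalev-Shwartz et al. (2011). Closest to us, Chandrasekaran et al. (2024) apply it to Gaussian-smoothed classifiers under tail assumptions, and Rohatgi et al. (2025) to imitation of autoregressive linear models. Tang et al. (2020) use Taylor expansions as local policy objectives. We borrow analytic continuation from Barvinok (2016), and our output policy is a variant of Doob's $h$-transform. The lower bounds use the hidden-subspace method of Diakonikolas et al. (2017, 2021).

The new ingredients are a convex pessimistic bound for lifted weights, a horizon-free approximation derived from coverage, and hard instances that match it.

## 2 PRELIMINARIES

**Offline Policy Optimization (OPO).** An episode is a sequence $x_1,a_1,\dots,x_H,a_H,\ell$ of contexts, actions and a final loss $\ell\in[0,1]$. Each context, and the loss, is drawn from an unknown law that may depend on the whole past. Contextual bandits are the case $H=1$. The risk of a policy is $R(\pi)=\mathbb E_\pi[\ell]$, and policies may use the history.

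We receive $N$ independent episodes from a known logging policy $\mu(\cdot\mid x)$. An unmarked $\mathbb E$ refers to one such episode. We count exact real-arithmetic operations, and write $y_+=\max(y,0)$.

**Policy classes.** Given features $\phi(x,a)\in\mathbb R^d$, let
$$\frac{\pi_\theta(a\mid x)}{\mu(a\mid x)}=\frac{e^{\langle\theta,\phi(x,a)\rangle}}{Z_x(\theta)},\qquad Z_x(\theta)=\mathbb E_{a\sim\mu(\cdot\mid x)}\,e^{\langle\theta,\phi(x,a)\rangle}.$$
We treat two cases.

- **Gaussian.** Here $\mu=\mathcal N(m(x),\Sigma(x))$ and $\pi_\theta=\mathcal N(m(x)+A(x)\theta,\Sigma(x))$, for arbitrary known $m$, $A$ and $\Sigma\succ0$. Thus $\phi=A^\top\Sigma^{-1}(a-m)$. Set $B(\theta)=1$.
- **Softmax.** There are finitely many actions and $\mu$ is arbitrary. Set $B(\theta)=\max\{1,\ \sup_{x,a,a'}\langle\theta,\phi(x,a)-\phi(x,a')\rangle\}$.

Plain linear means are included by appending $m$ as a column of $A$. Plain softmax-linear policies are included by appending $\ln\mu$ as a feature, when $\mu>0$. Let $K$ be the dimension of the action in the first case and the number of actions in the second.

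**Coverage.** Define
$$\chi_\pi(x)=\mathbb E_{a\sim\mu(\cdot\mid x)}\Big(\frac{\pi(a\mid x)}{\mu(a\mid x)}\Big)^2\ge1,\qquad C(\pi)=\mathbb E\prod_{h=1}^H\chi_\pi(x_h).$$
For $H=1$, this is the second moment of the importance weight. It is at most the quantity $\delta_{\sup}(\pi)\,\mathrm{PL}(\pi)$ in the bounds of Wang et al. (2024). For Gaussian policies and any $H$, it equals $\mathbb E\exp\big(2\sum_h\mathrm{KL}(\pi(\cdot\mid x_h)\,\|\,\mu(\cdot\mid x_h))\big)$.

**Prior implementations of pessimism.** Let
$$W_h(\theta)=\prod_{j\le h}\frac{\pi_\theta(a_j\mid x_j)}{\mu(a_j\mid x_j)},$$
so that $R(\pi_\theta)=\mathbb E[\ell\,W_H(\theta)]$. Prior methods minimize a regularized or smoothed empirical version of this expectation. It is non-convex in $\theta$, and searching a net of parameters takes time exponential in $d$.

## 3 LIFTED WEIGHTS

We replace $W_h(\theta)$ by an arbitrary linear combination of its Taylor coefficients. The parameters are a degree $k\ge1$ and a number $\beta\in(0,1]$.

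**Definition 1.** Let $\Psi_h\in\mathbb R^M$ list the Taylor coefficients of $\theta\mapsto W_h(\theta)$ at $0$ of degrees $1,\dots,k$. Here $M=\binom{d+k}{k}-1\le(2d)^k$ and $\Psi_0=0$. For $v\in\mathbb R^M$, the *lifted weight* and its *accumulated variance* are
$$w_h^v=1+\langle v,\Psi_h\rangle,\qquad Q_h^v=\sum_{j\le h}\operatorname{Var}_{a_j\sim\mu(\cdot\mid x_j)}(w_j^v).$$
In each variance, everything preceding $a_j$ is held fixed. In particular, $Q_h^v$ is known before $a_h$ is chosen.

A lifted weight can be negative, so it need not be the importance weight of any policy. We assign it a policy $\pi^v$ as follows. Call step $h$ *active* if $Q_h^v\le\beta^{-2}$ and $w_{h-1}^v>0$. At an active step, $\pi^v$ draws $a_h$ with density proportional to $(w_h^v)_+$ relative to $\mu(\cdot\mid x_h)$. At other steps it follows $\mu$.

The algorithm finds $\widehat v$ minimizing, to within $1/N$, the convex objective
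$$\widehat R(v)=\frac1N\sum_{i=1}^N\Big[\ell_i\,(w^v_{H,i})_+ +2\beta\,Q^v_{H,i}\Big],\tag{3.1}$$
where $i$ indexes episodes. It outputs $\widehat\pi=\pi^{\widehat v}$.

**Remark.** Like the pseudo-loss of Wang et al. (2024), the regularizer ignores the losses and averages over all actions at the logged contexts. For $k=1$ and without the positive part, minimizing (3.1) gives a natural policy gradient step (Kakade, 2001). Our analysis shows that logarithmic degree turns this local method into a global one.

### 3.1 Lifted weights implement pessimism

The objective is an upper confidence bound, up to a term that does not depend on $v$. Let
$$\Delta=\frac1\beta\sqrt{\frac{M^2+\ln(1/\alpha)}N}.$$

**Lemma 2.** Fix $\alpha\in(0,1)$. With probability at least $1-\alpha/2$, every $v\in\mathbb R^M$ satisfies
$$R(\pi^v)\le\widehat R(v)+\beta+O(\Delta).$$

The reason is that a lifted weight has the martingale property, so renormalizing its positive part can only decrease it. Rounding errors therefore do not accumulate over the steps.

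### 3.2 Oracle-free implementation

**Proposition 3.** The vector $\widehat v$ can be computed in expected time $\mathrm{poly}(N,M,H,K,1/\beta)$. In the softmax case, $\widehat\pi$ can be executed exactly in time $\mathrm{poly}(M,H,K)$. In the Gaussian case, it can be executed to within total variation $\eta$ over the episode in time $\mathrm{poly}(M,H,K,1/\beta,1/\eta)$.

### 3.3 Performance guarantees

Every covered policy is close to a lifted weight of low degree. Write $\lambda_\theta=\frac12e^{-200B(\theta)}$. For Gaussian policies this is an absolute constant.

**Lemma 4.** If $B(\theta)$ and $C(\pi_\theta)$ are finite, then some $v\in\mathbb R^M$ satisfies
$$\mathbb E|w_H^v-W_H(\theta)|\le C(\pi_\theta)\,\frac{e^{-\lambda_\theta k}}{\lambda_\theta},\qquad 1+\mathbb E\,Q_H^v=\mathbb E(w_H^v)^2\le4^{k+1}C(\pi_\theta).$$

This gives a best-effort guarantee, in which each comparator is charged only for its own coverage.

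**Theorem 5.** Fix $\alpha\in(0,1)$. In every environment, with probability at least $1-\alpha$,
$$R(\widehat\pi)\le\inf_\theta\Big\{R(\pi_\theta)+C(\pi_\theta)\Big(\frac{e^{-\lambda_\theta k}}{\lambda_\theta}+\frac{40\cdot4^k\beta}{\alpha}\Big)\Big\}+O(\Delta).$$

**Corollary 6.** Fix $B,C\ge1$ and $\epsilon,\alpha\in(0,\frac12]$. There are choices of $\beta$,
$$k=e^{O(B)}\ln(C/\epsilon)\qquad\text{and}\qquad N=(2d)^{O(k)}\alpha^{-3}$$
for which the algorithm runs in expected time $\mathrm{poly}(N,H,K)$ and, with probability at least $1-\alpha$,
$$R(\widehat\pi)\le\inf\{R(\pi_\theta):B(\theta)\le B,\ C(\pi_\theta)\le C\}+\epsilon.$$

We have not optimized constants. For Gaussian bandits, the term $e^{-\lambda_\theta k}/\lambda_\theta$ can be replaced by $3\cdot2^{-k/2}$ (Appendix A.3), so $k=\lceil2\log_2(9C/\epsilon)\rceil$ suffices.

Some dependence on $B$ is expected. With two actions, uniform logging and unbounded $B$, the softmax problem contains agnostic learning of halfspaces, which is hard under lattice assumptions (Tiegel, 2023).

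## 4 LOWER BOUNDS

We use the statistical query model (Kearns, 1998), with $H=1$. The algorithm adaptively submits functions $q(x,a,\ell)\in[-1,1]$ and receives $\mathbb E\,q$ to within a tolerance $\tau$. Such accuracy corresponds to about $\tau^{-2}$ samples. The algorithm may be randomized and may output any policy. It *fails* on an instance if it does so for some valid way of answering its queries.

**Theorem 7.** There are absolute constants $c,c'>0$ such that the following holds. Let $d\ge c'$, $C\ge2$, $\epsilon\le\frac14$ and $c'\le\ln(C/\epsilon)\le d^{1/7}$. There is a Gaussian policy class with $d$ parameters and logging policy $\mathcal N(0,I)$ with this property. Every algorithm making at most $\exp(d^{1/4})$ queries of tolerance at least $d^{-c\ln(C/\epsilon)}$ fails on some instance: with probability at least $0.9$,
$$R(\widehat\pi)>\inf\{R(\pi_\theta):C(\pi_\theta)\le C\}+\epsilon.$$

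In these instances, the good comparator belongs to a known set of at most $e^{\sqrt d}$ policies. Exhaustive search with the estimator of Sakhi et al. (2024) competes with it using $O(Cd/\epsilon^2)$ samples. So in this model, the quasi-polynomial sample size of Corollary 6 is the price of avoiding such a search.

Our Gaussian policies share the covariance of the logging policy. The next result shows that this condition cannot simply be dropped. It concerns narrow policies under broad exploration, a regime that also arises when continuous actions are smoothed as in Wang et al. (2024).

**Theorem 8.** Let $d\ge c'$, and let $k\le d^{1/4}$ be a positive multiple of $4$. Take the logging policy $\mathcal N(0,4k+\frac12)$ and the policies $\mathcal N(\langle\theta,x\rangle,1)$ with $\theta\in\mathbb R^d$. Every algorithm making at most $\exp(d^{1/4})$ queries of tolerance at least $2d^{-k/8}$ fails on some instance: with probability at least $0.9$, its risk exceeds that of a policy of coverage at most $3\sqrt k$ by at least $k^{-1/4}/20$.

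## 5 DISCUSSION

For linear-Gaussian policies, agnostic OPO has complexity $d^{\Theta(\log(C/\epsilon))}$, with the lower bound holding for statistical query algorithms. Pessimism is often viewed as an extra computational burden. Here it is the restriction to covered comparators that permits a convex relaxation.

**Limitations.** The output policy lies outside the parametric class, and the degree is too large for direct practical use. The policies must be tilts of the logging policy. For $H>1$, our coverage multiplies per-step moments along logged episodes, and in general differs from $\mathbb E\,W_H^2$. We do not know whether a bound on the latter alone suffices. The optimal dependence on $B$ is also open.

## APPENDIX

## A Theoretical analysis

We use two facts about pseudo-dimension.

1. For a class of $[0,1]$-valued functions of pseudo-dimension $P$, with probability at least $1-\alpha$, all empirical means are within $O(\sqrt{(P+\ln(1/\alpha))/N})$ of their expectations (Li et al., 2001).
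2. Composing a $P$-dimensional vector space of functions with a fixed non-decreasing map gives a class of pseudo-dimension at most $P$ (Anthony and Bartlett, 1999, Chapter 11).

Write $\mathbb E_{a_h}$ for expectation over $a_h\sim\mu(\cdot\mid x_h)$ with the past fixed. We have $\mathbb E_{a_h}W_h(\theta)=W_{h-1}(\theta)$ for all $\theta$. Since $Z_x$ is finite everywhere, we may differentiate under the expectation. Hence, for every $v$,
$$\mathbb E_{a_h}w_h^v=w_{h-1}^v,\tag{A.1}$$
and the conditional variance is finite. We do not assume that $w_h^v$ is unconditionally integrable.

### A.1 Proof of Lemma 2

Fix $v$ and drop it from the notation. Let $\bar Q=\min(Q_H,\beta^{-2})$, and define the stopped weight
$$\widetilde w_h=1+\sum_{j\le h}\mathbf 1\{Q_j\le\beta^{-2}\}(w_j-w_{j-1}).$$
The $j$-th indicator is determined before $a_j$. By (A.1), $\widetilde w$ is a martingale whose conditional variances sum to at most $\bar Q$. Therefore
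$$\mathbb E\,\widetilde w_h^2\le1+\mathbb E\,\bar Q\le2\beta^{-2}.\tag{A.2}$$

Let $L_h$ be the importance weight of $\pi^v$ after $h$ steps. We claim that
$$L_h\le(\widetilde w_h)_+.\tag{A.3}$$
This holds at $h=0$. In the inductive step, it is immediate if $L_{h-1}=0$. If $Q_h>\beta^{-2}$, neither side changes. Otherwise $\widetilde w_j=w_j$ for $j\le h$ and $0<L_{h-1}\le w_{h-1}$, so the step is active. By (A.1), its normalizer satisfies $\mathbb E_{a_h}(w_h)_+\ge w_{h-1}$. Thus $L_h\le L_{h-1}(w_h)_+/w_{h-1}\le(w_h)_+$, proving the claim.

Since $y-1/\beta\le\beta y^2/4$ for all real $y$,
$$\ell(\widetilde w_H)_+\le\min\{\ell(\widetilde w_H)_+,1/\beta\}+\tfrac\beta4\widetilde w_H^2.$$
If $Q_H\le\beta^{-2}$ then $\widetilde w_H=w_H$. Otherwise the minimum is at most $1/\beta=\beta\bar Q$. Using (A.2) and (A.3),
$$R(\pi^v)=\mathbb E[\ell L_H]\le\mathbb E\min\{(\ell w_H)_+,1/\beta\}+2\beta\,\mathbb E\,\bar Q+\beta.$$

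The two integrands, $\min\{(\ell w_H)_+,1/\beta\}$ and $2\beta\bar Q$, lie in $[0,2/\beta]$. The first is a monotone function of $\ell w_H^v$, which ranges in a vector space of dimension at most $M+1$. The second is a monotone function of $Q_H^v$. This is a quadratic form in $v$, so it ranges in a vector space of dimension at most $M^2$.

By the two facts above, both expectations may be replaced by empirical means, for all $v$ at once, at cost $O(\Delta)$. Removing the truncations only increases these means. ∎

### A.2 Proof of Proposition 3

**Features.** The Taylor coefficients of $Z_x$ are finite sums in the softmax case. In the Gaussian case, $Z_x(\theta)=\exp(\frac12\theta^\top A^\top\Sigma^{-1}A\theta)$. So $\Psi_h$ is obtained by multiplying and inverting truncated power series.

The same is true of the conditional covariance $F_h$ of $\Psi_h-\Psi_{h-1}$. Its entries are Taylor coefficients, in $(\theta,\theta')$, of
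$$W_{h-1}(\theta)W_{h-1}(\theta')\Big(\frac{Z_{x_h}(\theta+\theta')}{Z_{x_h}(\theta)Z_{x_h}(\theta')}-1\Big).$$
Each step takes time $\mathrm{poly}(M,K)$, and $Q_H^v=\sum_hv^\top F_hv$.

**Optimization.** Let $G^2=\sum_h(\Psi_h-\Psi_{h-1})^\top F_h^{\dagger}(\Psi_h-\Psi_{h-1})$, where $\dagger$ denotes the pseudo-inverse. Then $\mathbb E\,G^2\le HM$. Each increment lies almost surely in the range of $F_h$, so Cauchy–Schwarz gives $|\langle v,\Psi_H\rangle|\le G\sqrt{Q_H^v}$.

Define the seminorm $\|v\|^2=\frac1N\sum_iQ^v_{H,i}$. The hinge term in (3.1) is Lipschitz in this seminorm, with squared constant $\frac1N\sum_iG_i^2$. Since $\widehat R(0)\le1$, it suffices to search the ball $\|v\|^2\le1/(2\beta)$. After a linear change of coordinates, projected subgradient descent reaches accuracy $1/N$ in an expected $O(HMN^2/\beta)$ iterations.

**Execution.** With finitely many actions, normalize explicitly. For Gaussian actions, at an active step draw up to $n$ proposals from $\mu$, accepting each with probability $\min\{(w_h)_+,b\}/b$. If none is accepted, follow $\mu$.

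Let $p_h$ be the conditional probability, under $\pi^v$, that $w_h>b$. An accepted proposal is within total variation $p_h$ of the desired law. The acceptance probability is at least $(1-p_h)w_{h-1}/b$, so all proposals fail with probability at most $2p_h+2b/(nw_{h-1})$.

By (A.2) and (A.3),
$$\mathbb E_{\pi^v}[p_h\mathbf 1_{\rm active}]\le\frac{2}{\beta^2b},\qquad \mathbb E_{\pi^v}\Big[\frac{\mathbf 1_{\rm active}}{w_{h-1}}\Big]\le1.$$
Summing over steps, the total variation error is at most $H\big(6/(\beta^2b)+2b/n\big)$. Take $b=12H/(\beta^2\eta)$ and $n=\lceil4Hb/\eta\rceil$. ∎

### A.3 Proof of Lemma 4

Fix $\theta$. Write $B$, $C$, $\lambda$ for $B(\theta)$, $C(\pi_\theta)$, $\lambda_\theta$, and set $\delta=1/(100B)$. We bound $W_h(z\theta)$ for complex $z$ near $[0,1]$, and then continue its Taylor series from $0$ to $1$.

**Step 1: one context.** Fix $x$. Let $g(a)=\langle\theta,\phi(x,a)\rangle$, $\Lambda(s)=\ln Z_x(s\theta)$ and $\kappa=\Lambda''$. Then $\kappa(s)$ is the variance of $g$ under $\pi_{s\theta}$. For real $s,u$ and $|t|\le1/B$,
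$$\kappa(u)\le e^{B|u-s|}\kappa(s),\qquad\big|\mathbb E_{\pi_{s\theta}}e^{itg}\big|\ge e^{-t^2\kappa(s)}.\tag{A.4}$$

In the Gaussian case, $\kappa$ is constant and the modulus equals $e^{-t^2\kappa/2}$. In the softmax case, $\kappa'$ is a third central moment, so $|\kappa'|\le B\kappa$. Centering $g$ and using $\cos y\ge1-y^2/2$ shows that the modulus is at least $1-t^2\kappa/2$. This is at least $e^{-t^2\kappa}$, because $t^2\kappa\le\frac14$.

**Step 2: comparison with coverage.** Let
$$\Gamma=\ln\chi_{\pi_\theta}(x)=\Lambda(2)-2\Lambda(1),\qquad J(s)=2\Lambda(3s/2)-3\Lambda(s).$$
We claim that
$$J(s)+3\delta^2\kappa(s)\le\Gamma\qquad\text{for }-\delta\le s\le1+\delta,\tag{A.5}$$
$$\Lambda(4s)-4\Lambda(s)+4\delta^2\kappa(s)\le\Gamma\qquad\text{for }|s|\le\delta.\tag{A.6}$$
Neither claim changes if a linear function is subtracted from $\Lambda$. So assume $\Lambda'(0)=0$, whence $\Lambda\ge0$. For $s\ge0$, Taylor's formula gives $\Lambda(s)=\int_0^\infty(s-u)_+\kappa(u)\,du$. Therefore
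$$\Gamma-J(s)=\int_0^\infty T_s(u)\kappa(u)\,du,\qquad T_s(u)=\min(u,2-u)_+-\min(u,3s-2u)_+.$$

*Case $0\le s\le1$.* Here $T_s\ge0$. For $0\le r\le\frac12$, the first term of $T_s(s+r)$ is at least $\max(r,s-r)$, and the second equals $(s-2r)_+$. So $T_s(s+r)\ge r$. By (A.4),
$$\Gamma-J(s)\ge\int_0^{1/(2B)}r\,\kappa(s+r)\,dr\ge\frac{\kappa(s)}{14B^2}.\tag{A.7}$$
This implies (A.5).

*Case $1<s\le1+\delta$.* Here $T_s=0$ on $[0,1]$ and $T_s\ge0$ on $[\frac32,\infty)$. Also $T_s(1+r)\ge r-3\delta$ for $0\le r\le\frac12$. Hence
$$\Gamma-J(s)\ge\int_0^{1/(2B)}(r-3\delta)\kappa(1+r)\,dr\ge\frac{\kappa(1)}{B^2}\Big(\frac1{14}-\frac{3\sqrt e}{200}\Big)\ge3\delta^2\kappa(s).$$

*Case $|s|\le\delta$.* On $[-4\delta,4\delta]$ we have $\kappa\le1.05\,\kappa(0)$. So the left sides of (A.5) and (A.6) are at most $13\delta^2\kappa(0)$. By (A.7) at $s=0$, this is at most $\Gamma$.

**Step 3: complex weights.** Subscript $j$ refers to the context $x_j$. By (A.4), $Z_x(z\theta)\ne0$ when $|\operatorname{Im}z|\le1/B$. So for every episode, $z\mapsto W_h(z\theta)$ is holomorphic inside that strip. For $z=s+it$ with $|t|\le\delta$,
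$$|W_h(z\theta)|\le W_h(s\theta)\exp\Big(\delta^2\sum_{j\le h}\kappa_j(s)\Big).$$
Direct substitution gives
$$W_h(s\theta)=W_h(\tfrac32s\theta)^{2/3}\,e^{\frac13\sum_jJ_j(s)},\qquad W_h(s\theta)^2=W_h(4s\theta)^{1/2}\,e^{\frac12\sum_j(\Lambda_j(4s)-4\Lambda_j(s))}.$$
Every weight with a real parameter has mean $1$, and $\mathbb E\exp(\sum_{j\le h}\Gamma_j)\le C$. Hölder's inequality with (A.5), and Cauchy–Schwarz with (A.6), now give
$$\mathbb E|W_h(z\theta)|\le C^{1/3}\le C\qquad\text{if }-\delta\le s\le1+\delta,\ |t|\le\delta,\tag{A.8}$$
$$\mathbb E|W_h(z\theta)|^2\le C^{1/2}\le C\qquad\text{if }|s|,|t|\le\delta.\tag{A.9}$$
Neither bound depends on $h$.

**Step 4: continuation.** Following Barvinok (2016), let $\varphi(\zeta)=\frac\delta2\ln\frac1{1-\zeta}$ on the open unit disc. Then $\varphi(0)=0$, $\varphi(1-2\lambda)=1$ and $|\operatorname{Im}\varphi|<\delta$. Expand
$$W_h(\varphi(\zeta)\theta)=\sum_{j\ge0}b_{h,j}\,\zeta^j.$$
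We have $b_{h,0}=1$. Since $\varphi(0)=0$, each $b_{h,j}$ with $1\le j\le k$ is a real linear combination of the entries of $\Psi_h$. Its coefficients depend on neither $h$ nor the episode. So a single vector $v$ satisfies
$$w_h^v=\sum_{j\le k}b_{h,j}(1-2\lambda)^j\qquad\text{for all }h.$$

On the circle $|\zeta|=1-\lambda$ we have $\lambda\le|1-\zeta|\le2$, so $-\delta\le\operatorname{Re}\varphi\le1+\delta$. Cauchy's formula and (A.8) give $\mathbb E|b_{H,j}|\le C(1-\lambda)^{-j}$. Using $1-2\lambda\le(1-\lambda)^2$,
$$\mathbb E|w_H^v-W_H(\theta)|\le C\sum_{j>k}(1-\lambda)^j\le Ce^{-\lambda k}/\lambda.$$

On the circle $|\zeta|=\frac12$ we have $|\varphi|\le\delta$. Cauchy's formula and (A.9) give $\|b_{h,j}\|_{L^2}\le2^j\sqrt C$. Hence $\mathbb E(w_h^v)^2\le4^{k+1}C$ for every $h$. By (A.1), $w^v$ is then a square-integrable martingale, so $\mathbb E(w_H^v)^2=1+\mathbb E\,Q_H^v$. ∎

**Gaussian bandits.** For $H=1$ we have exactly $C=\mathbb E\,e^{\kappa}$, $\mathbb E|W_1(z\theta)|=\mathbb E\,e^{t^2\kappa/2}$ and $\mathbb E|W_1(z\theta)|^2=\mathbb E\,e^{|z|^2\kappa}$. Take the ordinary degree-$k$ Taylor polynomial in $z$, evaluated at $z=1$. Cauchy's formula on $|z|=\sqrt2$ bounds its error by $C\sum_{j>k}2^{-j/2}\le3C\,2^{-k/2}$. Cauchy's formula on $|z|=\frac12$ bounds its second moment as before.

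### A.4 Proofs of Theorem 5 and Corollary 6

Choose $\theta$ within $1/N$ of the infimum in Theorem 5. This choice does not depend on the data. Take $v$ from Lemma 4, and let $S=4^{k+1}C(\pi_\theta)$. Since $W_H(\theta)\ge0$,
$$\mathbb E[\ell(w_H^v)_+]\le R(\pi_\theta)+\mathbb E|w_H^v-W_H(\theta)|.$$
Apply Chebyshev's inequality to the hinge term and Markov's inequality to the regularizer. With probability at least $1-\alpha/2$,
$$\widehat R(v)\le R(\pi_\theta)+C(\pi_\theta)\frac{e^{-\lambda_\theta k}}{\lambda_\theta}+2\sqrt{\frac S{\alpha N}}+\frac{8\beta S}\alpha.$$
By Lemma 2, with probability at least $1-\alpha/2$, we have $R(\widehat\pi)\le\widehat R(v)+1/N+\beta+O(\Delta)$.

Finally, $2\sqrt{S/(\alpha N)}\le\beta S/\alpha+1/(\beta N)$, $\beta\le\beta S/\alpha$ and $1/N\le1/(\beta N)\le\Delta$. The terms in $S$ total $10\beta S/\alpha$, which proves the theorem.

For the corollary, let $\lambda=\frac12e^{-200B}$ and choose
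$$k=\Big\lceil\frac1\lambda\ln\frac{3C}{\lambda\epsilon}\Big\rceil,\qquad\beta=\frac{\alpha\epsilon}{120\cdot4^kC}.$$
The two coverage terms are then at most $\epsilon/3$ each. Since $C/\epsilon\le e^k$ and $M\le(2d)^k$, some $N=(2d)^{O(k)}\alpha^{-3}$ makes the last term at most $\epsilon/3$. Proposition 3 gives the running time. ∎

### A.5 Hiding a subspace

The following argument adapts Diakonikolas et al. (2017, 2021) to logged data.

Let $(\xi,y)\in\mathbb R^n\times\{\pm1\}$ have density $1+f$ relative to a standard Gaussian and an independent fair sign. Norms and orthogonality refer to this reference law. Call $f$ *$k$-flat* if, for both $y$, the function $f(\cdot,y)$ is orthogonal to all polynomials of degree less than $k$.

Let $U\in\mathbb R^{n\times D}$ have orthonormal rows, and put $f_U(x,y)=f(Ux,y)$. Instance $U$ draws $(x,y)$ with density $1+f_U$ relative to the reference law on $\mathbb R^D\times\{\pm1\}$. The context is $x$, and the loss is $\ell=(1-y\,\psi(a))/2$ for a fixed $\psi$ with $|\psi|\le1$. The logging policy is fixed and ignores $x$. Then
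$$R(\pi)=\tfrac12\big(1-\mathrm{adv}(\pi)\big),\qquad\mathrm{adv}(\pi)=\mathbb E\big[y\,\mathbb E_{a\sim\pi(\cdot\mid x)}\psi(a)\big].$$

**Lemma 9.** Let $D$ exceed an absolute constant, let $n,k\le D^{1/4}$, and let $f\neq0$ be $k$-flat. Set $\tau=\sqrt2\,\|f\|D^{-k/8}$. There is a set of at most $e^{\sqrt D}$ instances with the following property. Every algorithm making at most $\exp(D^{1/3})$ queries of tolerance at least $\tau$ fails on one of them: $\mathrm{adv}(\widehat\pi)\le\tau$ with probability at least $0.9$.

*Proof.* Two independent uniform unit vectors in $\mathbb R^D$ have inner product exceeding $r$ in absolute value with probability at most $2e^{-Dr^2/2}$. Take $\frac14$-nets of size $9^n$ on the unit sphere of $\mathbb R^n$. For independent uniformly random $U,V$, they give
$$\Pr\big[\|UV^\top\|_{\rm op}>D^{-1/4}\big]\le2\cdot81^ne^{-\sqrt D/8}\le e^{-\sqrt D/10}.$$
So there is a set $\mathcal U$ of $\lceil e^{\sqrt D/25}\rceil$ matrices with $\|UV^\top\|_{\rm op}\le D^{-1/4}$ for all distinct pairs.

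For such a pair, rotate $Ux$ and $Vx$ so that their cross-covariance is diagonal. Rotations preserve norms and flatness. Expanding in Hermite polynomials and applying Cauchy–Schwarz gives
$$|\langle f_U,f_V\rangle|\le D^{-k/4}\|f\|^2=\tau^2/2.$$

Let $|q(x,y)|\le1$, and suppose $m\ge1$ members of $\mathcal U$ have $|\langle q,f_U\rangle|>\tau$. With suitable signs,
$$m^2\tau^2<\Big\|\sum\pm f_U\Big\|^2\le m\|f\|^2+m^2\tau^2/2.$$
Hence $m<D^{k/4}$.

Averaging over the logged action turns each query into such a function $q$. Fix the algorithm's randomness and answer every query by its reference expectation. The advantage of the resulting output is the expectation of one more such function, whose reference expectation is $0$.

Thus, for all but $(\exp(D^{1/3})+1)D^{k/4}\le|\mathcal U|/10$ instances, every answer is valid and the advantage is at most $\tau$. On each instance, answer with the reference expectation whenever it is valid. Averaging over the algorithm's randomness completes the proof. ∎

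### A.6 Proofs of Theorems 7 and 8

**A flat function of one variable.** For a positive multiple $k$ of $4$, let
$$g_k(\xi)=\frac{e^{\xi^2/2}}{2\sqrt{2^kk!}}\,\frac{d^k}{d\xi^k}e^{-\xi^2}.$$
Cramér's inequality states that $e^{\xi^2/2}\big|\frac{d^k}{d\xi^k}e^{-\xi^2}\big|\le1.09\sqrt{2^kk!}$ (Abramowitz and Stegun, 1964, 22.14.17). So $|g_k|\le1$.

Take $n=1$ and $f=y\,g_k(\xi)$. Then $\xi$ is standard normal, $\mathbb E[y\mid\xi]=g_k(\xi)$ and $\|f\|\le1$. Integrating by parts $k$ times shows that $f$ is $k$-flat, and that
$$\mathbb E[y\cos(\omega\xi)]=\frac{\omega^ke^{-\omega^2/4}}{2\sqrt2\,\sqrt{2^kk!}}.$$
At $\omega=\sqrt{2k}$, the bound $k!\le e\sqrt k\,(k/e)^k$ makes this at least $k^{-1/4}/5$.

Let $\psi(a)=\cos(\nu a)$, and let $\pi^\star$ be the policy $\mathcal N(\sqrt{2k}\,Ux/\nu,\ 1)$. Averaging over its action noise multiplies the cosine by $e^{-\nu^2/2}$. Therefore
$$\mathrm{adv}(\pi^\star)\ge e^{-\nu^2/2}\,k^{-1/4}/5.\tag{A.10}$$

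**Theorem 7 when $1/\epsilon\ge C$.** Take $D=d$ and $\nu=\sqrt{8k}$, where $k$ is the largest multiple of $4$ with $e^{-5k}\ge4\epsilon$. Then $k=\Theta(\ln(C/\epsilon))$.

The comparator has mean $\xi/2$, so its coverage is $\mathbb E\,e^{\xi^2/4}=\sqrt2\le C$. By (A.10), its advantage is at least $e^{-5k}$. For large $d$, Lemma 9 applies with $\tau\le\sqrt2\,d^{-k/8}<e^{-5k}/2$. The excess risk then exceeds $e^{-5k}/4\ge\epsilon$, and $\tau\le d^{-c\ln(C/\epsilon)}$.

**Theorem 7 when $1/\epsilon<C$.** We hide the label by secret sharing with a linear code, as in Massey (1993). The comparator will transmit the shares through its action noise.

Let $n=\lfloor2\log_2C\rfloor$, $m=\lceil n/100\rceil$ and $k=\lceil n/2000\rceil$. By taking $c'$ large, we may assume that $n$ is large. For $E\in\mathbb F_2^{n\times m}$ and $e_0\in\mathbb F_2^n$, draw uniform $u\in\mathbb F_2^m$ and $b\in\mathbb F_2$. Set
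$$y=(-1)^b,\qquad\xi_j=(-1)^{(Eu+be_0)_j}\,|\gamma_j|,$$
where the $\gamma_j$ are independent standard normals.

The comparator plays $a\sim\mathcal N(\xi/2,I_n)$, with $\xi=Ux$. Its coverage is $\mathbb E\,e^{\|\xi\|^2/4}=2^{n/2}\le C$. Let $\psi(a)$ be the label of a codeword nearest to the sign pattern of $a$.

Choose $E$ and $e_0$ uniformly at random. We need two properties.

1. *Any $k$ rows of $E$ are linearly independent.* This fails with probability at most $2^{-m}\sum_{j\le k}\binom nj=o(1)$, since the binary entropy of $1/2000$ is below $0.007$.
2. *The comparator's action reveals $y$.* The signs of $a$ and $\xi$ disagree independently across coordinates, with probability $\arccos(1/\sqrt5)/\pi<0.36$, whatever the codeword. So the true codeword is within distance $0.39n$ with probability $1-o(1)$. Each other message changes the codeword by a uniform vector independent of these errors. By Hoeffding's inequality, one of them lands within distance $0.39n$ with probability at most $2^{m+1}e^{-2(0.11)^2n}=o(1)$.

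So we can fix $E$ and $e_0$ such that the first property holds and the decoding error is at most $0.1$. The comparator's advantage is then at least $0.8$.

Given $y$, any $k$ coordinates of $\xi$ are independent standard normals, so $f$ is $k$-flat. Also $1+f\le2^n$, so $\|f\|^2\le2^n$.

Take $D=\lfloor d/n\rfloor$, and let the class consist of all linear maps from $\mathbb R^D$ to the mean in $\mathbb R^n$, padded to $d$ parameters. For large $d$ we have $D\ge d^{4/5}$, hence $n,k\le D^{1/4}$ and $D^{1/3}\ge d^{1/4}$. Lemma 9 applies with
$$\tau\le2^{(n+1)/2}D^{-k/8}\le D^{-k/16}\le d^{-c\ln(C/\epsilon)}.$$
The excess risk is at least $(0.8-\tau)/2>\frac14\ge\epsilon$. ∎

**Theorem 8.** Use (A.10) with $\nu=1$ and $D=d$. The comparator has mean $\sqrt{2k}\,\xi$ and advantage at least $k^{-1/4}/9$.

For a policy $\mathcal N(r,1)$ and logging policy $\mathcal N(0,\sigma^2)$, a Gaussian integral gives
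$$\chi=\frac{\sigma^2}{\sqrt{2\sigma^2-1}}\exp\Big(\frac{r^2}{2\sigma^2-1}\Big).$$
With $\sigma^2=4k+\frac12$, the comparator's coverage is $\frac{4k+1/2}{\sqrt{8k}}\,\mathbb E\,e^{\xi^2/4}\le3\sqrt k$.

By Lemma 9, for large $d$ the excess risk is at least $\frac12\big(k^{-1/4}/9-\sqrt2\,d^{-k/8}\big)\ge k^{-1/4}/20$. ∎
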